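# A Short Proof of Robust Welfare Duality for Constrained Multi-matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Lobo, Payan, Cousins and Zick reduce the maximization of worst-case welfare over an intersection of ellipsoids and half-spaces to a single maximization with an explicit concave objective. Their proof rests on Slater's strong duality theorem. We give a short proof that uses no duality, minimax or separation theorem. Completing a square gives one inequality, and maximizing a product of constraint slacks gives the other. The argument covers utilitarian and group egalitarian welfare, with integer or fractional allocations. It establishes equality of optimal values without strict feasibility, and produces an optimal dual solution when strict feasibility holds. We also correct several errors in the printed statements.

## 1 Introduction

A conference has to assign reviewers before it knows how good their reviews will be. Agencies that distribute housing or emergency supplies are in a similar position, since the benefit of an assignment becomes visible only after the decision. A cautious designer can specify an *uncertainty set* of plausible valuations and judge each allocation by its worst welfare over that set.

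The result is a max-min problem. Lobo et al. [12] show how to remove its inner minimization when the uncertainty set is described by ellipsoidal and linear constraints. This is the main theorem of their paper, stated in Proposition 3.1 for utilitarian welfare and in Proposition 3.5 for group egalitarian welfare. Their linear and quadratic programming methods for robust allocation are based on it.

The substance of the theorem is that there are multipliers whose lower bound on welfare is tight. In [12], a cited theorem supplies the multipliers, and a separate first-order calculation evaluates the bound. Here one first-order calculation does both jobs.

### 1.1 Contributions

We prove both propositions from two facts of calculus: a continuous function on a nonempty compact set has a maximizer, and a differentiable function has zero gradient at an interior maximizer. For an allocation $\mathbf a$ and constraints $s_j(\mathbf v)\ge0$, we maximize

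$$
\exp(-\mathbf a^\top\mathbf v/\varepsilon)\prod_j\bigl(s_j(\mathbf v)+\varepsilon\bigr)
$$

and take $\varepsilon/(s_j(\mathbf v)+\varepsilon)$ as the $j$th multiplier. These numbers are positive, so the matrix inverse in the dual objective exists. Each constraint costs at most $\varepsilon$ in the resulting bound. The full proof is in Appendix A.1, and Table 1 compares it with the original.

**Table 1.** Ingredients of the two proofs.

| Task | Lobo et al. [12] | This paper |
|---|---|---|
| Finding multipliers | Slater's theorem, cited | Reciprocals of shifted slacks |
| Hypothesis for equal values | Strict feasibility | Nonempty uncertainty set |
| Dual formula, concavity and recovery of the allocation | Substitution, change of variables and elimination | One identity |

The statements in [12] need corrections to a constant term, to the description of the dual feasible set, and to the direction of one inequality. They also leave a boundary value undefined. Section 3 gives the corrected statements, and Appendix B shows that each change is necessary.

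### 1.2 Related work

Cousins et al. [7] study reviewer assignment over uncertainty sets and solve the max-min problem by supergradient ascent. The reformulations proved here are due to Lobo et al. [12]. Ben-Tal et al. [3] derive robust counterparts much more generally from Fenchel and conic duality.

The usual proof of Slater's theorem constructs two auxiliary convex sets, applies the separating hyperplane theorem, and excludes a vertical hyperplane; see [5, §5.3.2] or [1, Theorem 8.14]. Basu et al. [2] instead apply Fourier–Motzkin elimination to a semi-infinite linear program. One can also pass through an elementary proof of the Fritz John or Karush–Kuhn–Tucker conditions [4, 6, 13], which yields duality under a constraint qualification. Our proof needs no separation, elimination procedure or analysis of active constraints. That strict feasibility is unnecessary for a zero gap in problems of this kind is known from general theorems of Rockafellar [15] and Duffin [8].

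The device we use comes from interior-point methods and is not new. Products of slacks appear in Huard's method of centres [10]. Reading dual solutions off a logarithmic barrier is classical; see Fiacco and McCormick [9] and [5, §11.2.2]. Up to scaling and an additive constant, the logarithm of our product is Polyak's modified barrier with unit weights, and our multipliers are one step of his update [14]. The limiting argument with a strictly feasible point is also standard; compare Lasserre [11]. Our contribution is to combine these ideas with the quadratic form of the constraints to obtain a complete, short proof of the welfare theorem.

## 2 Allocation with Uncertain Valuations

### 2.1 Allocations and Welfare

There are $n$ agents and $m$ item types, and we put $d=nm$. An allocation $\mathbf a$ and a valuation $\mathbf v$ are vectors in $\mathbb R^d$ indexed by agent-item pairs. The symbols $\preceq$ and $\succeq$ denote coordinatewise comparison.

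In [12], the feasible allocations are specified by load bounds on agents, items and pairs. We require only that they form a nonempty compact set $\mathcal A$ of nonnegative vectors. This includes the integer allocations and their fractional relaxation.

The agents are divided into groups $G\in\mathcal G$, and $\mathbf x_G$ denotes the block of a vector $\mathbf x$ belonging to $G$. The utility of $G$ is $u_G=\mathbf a_G^\top\mathbf v_G/|G|$. *Utilitarian welfare* is $\mathbf a^\top\mathbf v$, and *group egalitarian welfare* is $\min_G u_G$. Weighted utilitarian welfare $\sum_G w_Gu_G$, with $w_G\ge0$, needs no separate treatment: multiplying each block $\mathbf a_G$ by $w_G/|G|$ just replaces $\mathcal A$ by another compact set.

### 2.2 Uncertainty Sets

The uncertainty set is

$$
\mathcal V=\Bigl\{\mathbf v\in\mathbb R^d \;\Bigm|\; \mathbf v\succeq0,\ \ (\mathbf v-\bar{\mathbf v}_i)^\top\mathbf S_i^{-1}(\mathbf v-\bar{\mathbf v}_i)\le r_i^2\ \ (1\le i\le\ell),\ \ \mathbf Q\mathbf v\succeq\mathbf e\Bigr\},\tag{1}
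$$

where $\mathbf Q\in\mathbb R^{k\times d}$ and $k\ge0$. The covariance matrices $\mathbf S_i$ are invertible, hence positive definite. We assume that $\mathcal V$ is nonempty. We call it *strictly feasible* if some point satisfies all the scalar inequalities in (1) strictly, as is assumed in [12]. The worst-case utilitarian welfare of $\mathbf a$ is

$$
F(\mathbf a)=\min_{\mathbf v\in\mathcal V}\mathbf a^\top\mathbf v .
$$

As a minimum of linear functions, $F$ is upper semicontinuous, so it attains its maximum on $\mathcal A$.

## 3 Robust Welfare Duality

**Scope.** Except in the polyhedral corollaries, we have $\ell\ge1$, so $\mathcal V$ is compact. All proofs are in Appendix A.

### 3.1 Duality for Utilitarian Welfare

The dual variables are $\boldsymbol\xi\in\mathbb R^d$ and nonnegative vectors $\boldsymbol\lambda\in\mathbb R^\ell$ and $\boldsymbol\beta\in\mathbb R^k$. Following [12], put

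$$
\mathbf p=\boldsymbol\xi-\mathbf Q^\top\boldsymbol\beta,\qquad
\mathbf q=\sum_i\lambda_i\mathbf S_i^{-1}\bar{\mathbf v}_i,\qquad
\mathbf T=\Bigl(\sum_i\lambda_i\mathbf S_i^{-1}\Bigr)^{-1}.
$$

For $\boldsymbol\lambda\ne0$, the dual objective is

$$
D(\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\beta)=
\mathbf p^\top\mathbf T\mathbf q+\boldsymbol\beta^\top\mathbf e-\tfrac14\mathbf p^\top\mathbf T\mathbf p
+\sum_i\lambda_i\bigl(\bar{\mathbf v}_i^\top\mathbf S_i^{-1}\bar{\mathbf v}_i-r_i^2\bigr)-\mathbf q^\top\mathbf T\mathbf q .\tag{2}
$$

At $\boldsymbol\lambda=0$, where $\mathbf T$ is undefined, set $D=\boldsymbol\beta^\top\mathbf e$ if $\mathbf p=0$, and $D=-\infty$ otherwise. Finally, let

$$
\Lambda=\mathcal A-\mathbb R_{\ge0}^d=\{\boldsymbol\xi\mid\boldsymbol\xi\preceq\mathbf a\text{ for some }\mathbf a\in\mathcal A\}.
$$

**Proposition 3.1 (Utilitarian Duality).** *The function $D$ is jointly concave. For every $\mathbf a\in\mathbb R^d$,*

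$$
F(\mathbf a)=\sup_{\boldsymbol\xi\preceq\mathbf a,\ \boldsymbol\lambda\succeq0,\ \boldsymbol\beta\succeq0}D(\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\beta),\tag{3}
$$

*and consequently*

$$
\max_{\mathbf a\in\mathcal A}\min_{\mathbf v\in\mathcal V}\mathbf a^\top\mathbf v
=\sup_{\boldsymbol\xi\in\Lambda,\ \boldsymbol\lambda\succeq0,\ \boldsymbol\beta\succeq0}D(\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\beta).\tag{4}
$$

*Both suprema are attained if $\mathcal V$ is strictly feasible. Their values are unchanged if all $\lambda_i$ are required to be positive.*

*If a feasible triple $(\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\beta)$ is within $\delta\ge0$ of the supremum in (4), then every $\mathbf a\in\mathcal A$ with $\mathbf a\succeq\boldsymbol\xi$ has worst-case welfare within $\delta$ of the optimum.*

Taking $\delta=0$ recovers an optimal allocation from an optimal dual solution. When $\mathcal A$ is convex, so is $\Lambda$, and (4) is a concave program. The two special cases considered in [12] follow.

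**Corollary 3.2 (Polyhedral Sets).** *If $\ell=0$, the robust utilitarian problem has the same value and optimal allocations as*

$$
\max\{\boldsymbol\beta^\top\mathbf e\mid\mathbf a\in\mathcal A,\ \boldsymbol\beta\succeq0,\ \mathbf Q^\top\boldsymbol\beta\preceq\mathbf a\}.
$$

**Corollary 3.3 (One Truncated Ellipsoid).** *If $\ell=1$ and $k=0$, the objective in (4) is*

$$
D=\boldsymbol\xi^\top\bar{\mathbf v}-\frac{\boldsymbol\xi^\top\mathbf S\boldsymbol\xi}{4\lambda}-\lambda r^2\qquad(\lambda>0).\tag{5}
$$

*For $r>0$ and fixed $\boldsymbol\xi$, the best multiplier is $\lambda=\sqrt{\boldsymbol\xi^\top\mathbf S\boldsymbol\xi}/(2r)$.*

### 3.2 Duality for Group Egalitarian Welfare

As in [12], we absorb the factors $1/|G|$ into the valuations and assume that the groups' uncertainties are unrelated.

**Assumption 3.4 (Product Uncertainty).** *$\mathcal V=\prod_{G\in\mathcal G}\mathcal V_G$, where each $\mathcal V_G$ is a nonempty set of the form (1).*

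Write $F_G$ and $D_G$ for the functions $F$ and $D$ formed from the data of $\mathcal V_G$.

**Proposition 3.5 (Egalitarian Duality).** *Under Assumption 3.4,*

$$
\max_{\mathbf a\in\mathcal A}\min_{\mathbf v\in\mathcal V}\min_{G\in\mathcal G}\mathbf a_G^\top\mathbf v_G
=\sup_{\substack{\boldsymbol\xi\in\Lambda\\ \boldsymbol\lambda_G,\boldsymbol\beta_G\succeq0\ (G\in\mathcal G)}}\ \min_{G\in\mathcal G}D_G(\boldsymbol\xi_G,\boldsymbol\lambda_G,\boldsymbol\beta_G).\tag{6}
$$

*The objective on the right is concave, and the supremum is attained if every $\mathcal V_G$ is strictly feasible. Optimal and $\delta$-optimal allocations are recovered as in Proposition 3.1.*

**Corollary 3.6 (Egalitarian Special Cases).** *If each $\mathcal V_G$ is one truncated ellipsoid, each $D_G$ in (6) has the form (5). If each $\mathcal V_G$ is polyhedral, the robust egalitarian problem is equivalent to maximizing $t$ subject to $\mathbf a\in\mathcal A$ and*

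$$
t\le\boldsymbol\beta_G^\top\mathbf e_G,\qquad \mathbf Q_G^\top\boldsymbol\beta_G\preceq\mathbf a_G,\qquad\boldsymbol\beta_G\succeq0\qquad(G\in\mathcal G).
$$

## 4 Conclusion

The robust welfare duals of Lobo et al. follow from one completed square and one maximization over a compact set. The proof works with a fixed allocation, so it is unaffected by integrality and applies to each group separately. Strict feasibility enters only to turn a supremum into a maximum.

## A Proofs

### A.1 Proof of Proposition 3.1

Fix $\mathbf a$. List the $K=d+\ell+k$ slacks of (1), and their multipliers, as

$$
\mathbf s(\mathbf v)=\Bigl(\mathbf v,\ \bigl(r_i^2-(\mathbf v-\bar{\mathbf v}_i)^\top\mathbf S_i^{-1}(\mathbf v-\bar{\mathbf v}_i)\bigr)_{i\le\ell},\ \mathbf Q\mathbf v-\mathbf e\Bigr),
\qquad
\boldsymbol\mu=(\mathbf a-\boldsymbol\xi,\ \boldsymbol\lambda,\ \boldsymbol\beta).
$$

The triples allowed in (3) correspond exactly to the vectors $\boldsymbol\mu\succeq0$, and we write $D(\boldsymbol\mu)$ for their objective values.

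**Upper bound.** For $\boldsymbol\lambda\neq0$, completing the square with $\mathbf z=\mathbf T(\mathbf q-\mathbf p/2)$ gives

$$
\begin{aligned}
\mathbf a^\top\mathbf v-\boldsymbol\mu^\top\mathbf s(\mathbf v)
&=\mathbf v^\top\mathbf T^{-1}\mathbf v+(\mathbf p-2\mathbf q)^\top\mathbf v+\boldsymbol\beta^\top\mathbf e+\sum_i\lambda_i\bigl(\bar{\mathbf v}_i^\top\mathbf S_i^{-1}\bar{\mathbf v}_i-r_i^2\bigr)\\
&=D(\boldsymbol\mu)+(\mathbf v-\mathbf z)^\top\mathbf T^{-1}(\mathbf v-\mathbf z).
\end{aligned}\tag{7}
$$

For $\boldsymbol\lambda=0$, the left side is $\mathbf p^\top\mathbf v+\boldsymbol\beta^\top\mathbf e$. In both cases,

$$
D(\boldsymbol\mu)=\inf_{\mathbf v\in\mathbb R^d}\bigl(\mathbf a^\top\mathbf v-\boldsymbol\mu^\top\mathbf s(\mathbf v)\bigr).\tag{8}
$$

Thus $D$ is an infimum of affine functions of $(\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\beta)$, and is concave. Since $\mathbf s\succeq0$ on $\mathcal V$, equation (8) also gives $D(\boldsymbol\mu)\le F(\mathbf a)$.

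**Lower bound.** For $0<\varepsilon\le1$, let $\mathbf v_\varepsilon$ maximize

$$
P(\mathbf v)=\exp(-\mathbf a^\top\mathbf v/\varepsilon)\prod_{j=1}^K\bigl(s_j(\mathbf v)+\varepsilon\bigr)
\quad\text{over}\quad
\mathcal V_\varepsilon=\{\mathbf v\mid s_j(\mathbf v)\ge-\varepsilon\text{ for all }j\}.
$$

This set is compact, being closed and contained in an ellipsoid. As $P>0$ on the nonempty subset $\mathcal V$, every factor is positive at $\mathbf v_\varepsilon$. So $\mathbf v_\varepsilon$ is an interior point, and $\nabla\log P(\mathbf v_\varepsilon)=0$ reads

$$
\mathbf a=\sum_j\mu_{\varepsilon,j}\nabla s_j(\mathbf v_\varepsilon),
\qquad\text{where}\quad
\mu_{\varepsilon,j}=\frac{\varepsilon}{s_j(\mathbf v_\varepsilon)+\varepsilon}>0 .
$$

This says that the quadratic (7), with $\boldsymbol\mu=\boldsymbol\mu_\varepsilon$, has zero gradient at $\mathbf v_\varepsilon$. Hence $\mathbf v_\varepsilon=\mathbf z$, and

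$$
D(\boldsymbol\mu_\varepsilon)=\mathbf a^\top\mathbf v_\varepsilon-\varepsilon\sum_j\frac{s_j(\mathbf v_\varepsilon)}{s_j(\mathbf v_\varepsilon)+\varepsilon}
\ \ge\ \mathbf a^\top\mathbf v_\varepsilon-K\varepsilon .\tag{9}
$$

All the $\mathbf v_\varepsilon$ lie in the compact set $\mathcal V_1$, so they converge along some sequence $\varepsilon\to0$. The limit has nonnegative slacks and so lies in $\mathcal V$. By (9) and the upper bound, $D(\boldsymbol\mu_\varepsilon)\to F(\mathbf a)$ along this sequence. This proves (3), using only positive multipliers.

**Attainment.** Suppose that every entry of $\mathbf s(\mathbf v^\circ)$ is positive. By (8),

$$
\boldsymbol\mu_\varepsilon^\top\mathbf s(\mathbf v^\circ)\le\mathbf a^\top\mathbf v^\circ-D(\boldsymbol\mu_\varepsilon),
$$

so our sequence of multipliers is bounded and has a limit point $\boldsymbol\mu^*\succeq0$. For each fixed $\mathbf v\in\mathbb R^d$, pass to the limit in $\mathbf a^\top\mathbf v-\boldsymbol\mu_\varepsilon^\top\mathbf s(\mathbf v)\ge D(\boldsymbol\mu_\varepsilon)$. By (8), this gives $D(\boldsymbol\mu^*)\ge F(\mathbf a)$, so $\boldsymbol\mu^*$ attains (3).

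**Allocations.** Maximizing (3) over $\mathbf a\in\mathcal A$ gives (4). A triple attaining (3) at an optimal allocation attains (4). The recovery claim is the upper bound $F(\mathbf a)\ge D(\boldsymbol\xi,\boldsymbol\lambda,\boldsymbol\beta)$ for $\mathbf a\succeq\boldsymbol\xi$. ∎

### A.2 Proof of Corollary 3.2

It suffices to show, for each $\mathbf a\succeq0$, that

$$
F(\mathbf a)=\max\{\boldsymbol\beta^\top\mathbf e\mid\boldsymbol\beta\succeq0,\ \mathbf Q^\top\boldsymbol\beta\preceq\mathbf a\}.\tag{10}
$$

This is ordinary linear programming duality. Neither main proposition uses it, but for completeness we deduce it from (3).

We recall why a finitely generated cone is closed. If a nonnegative combination uses linearly dependent generators, one can subtract a multiple of a dependence until a coefficient first reaches zero. The cone is therefore a finite union of cones with independent generators, and each of these is closed.

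Let $f=\inf_{\mathcal V}\mathbf a^\top\mathbf v\ge0$. The closed cone $\{(\mathbf Q\mathbf v-\mathbf y,\mathbf a^\top\mathbf v)\mid\mathbf v,\mathbf y\succeq0\}$ contains $(\mathbf e,f)$, so this infimum is attained at some $\mathbf v^*\in\mathcal V$. Every $\boldsymbol\beta$ allowed in (10) satisfies $\boldsymbol\beta^\top\mathbf e\le\boldsymbol\beta^\top\mathbf Q\mathbf v^*\le f$.

For the converse, apply (3) to $\mathcal V\cap\{\|\mathbf v\|\le R\}$ with $R>\|\mathbf v^*\|$. There are $\boldsymbol\xi\preceq\mathbf a$, $\lambda>0$ and $\boldsymbol\beta\succeq0$ such that

$$
f-\frac1R\le\boldsymbol\beta^\top\mathbf e-\frac{\|\mathbf p\|^2}{4\lambda}-\lambda R^2\le\boldsymbol\beta^\top\mathbf e-R\|\mathbf p\|.
$$

Also $\boldsymbol\beta^\top\mathbf e\le(\boldsymbol\xi-\mathbf p)^\top\mathbf v^*\le f+\|\mathbf p\|\|\mathbf v^*\|$. Hence $\mathbf p\to0$ as $R\to\infty$. The points $(\mathbf a-\mathbf p,\ f-1/R)$ lie in the closed cone

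$$
\{(\mathbf Q^\top\boldsymbol\beta+\boldsymbol\zeta,\ \boldsymbol\beta^\top\mathbf e-t)\mid\boldsymbol\beta,\boldsymbol\zeta\succeq0,\ t\ge0\}.
$$

So does their limit $(\mathbf a,f)$, which proves (10). ∎

### A.3 Proof of Corollary 3.3

Substituting $\mathbf p=\boldsymbol\xi$, $\mathbf q=\lambda\mathbf S^{-1}\bar{\mathbf v}$ and $\mathbf T=\mathbf S/\lambda$ in (2) gives (5). For $\boldsymbol\xi\ne0$, the two subtracted terms have constant product, so their sum is least when they are equal. This gives the stated $\lambda$. For $\boldsymbol\xi=0$, the best choice is $\lambda=0$. ∎

### A.4 Proof of Proposition 3.5

By Assumption 3.4, the worst-case egalitarian welfare of $\mathbf a$ is $\min_GF_G(\mathbf a_G)$. This function is upper semicontinuous and so has a maximizer $\mathbf a^*\in\mathcal A$. Whenever $\boldsymbol\xi\preceq\mathbf a$, equation (3) gives

$$
\min_GD_G(\boldsymbol\xi_G,\boldsymbol\lambda_G,\boldsymbol\beta_G)\le\min_GF_G(\mathbf a_G).
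$$

This proves one inequality in (6).

For the other, let $\eta>0$. For each group, use (3) to choose a triple with $\boldsymbol\xi_G\preceq\mathbf a_G^*$ and $D_G\ge F_G(\mathbf a_G^*)-\eta$. The groups are disjoint, so these blocks form a vector $\boldsymbol\xi\preceq\mathbf a^*$. The resulting point is feasible in (6), and its value is within $\eta$ of the left side. Under strict feasibility we may take $\eta=0$.

The displayed inequality now gives the recovery claim. Concavity holds because a minimum of concave functions is concave. ∎

### A.5 Proof of Corollary 3.6

For ellipsoids, apply Corollary 3.3 to each group. For polyhedra, (10) shows that $t\le F_G(\mathbf a_G)$ holds exactly when some $\boldsymbol\beta_G$ satisfies the stated constraints. ∎

## B Corrections to the Printed Statements

Each example below has one ellipsoid and $k=0$.

**The constant term.** Where (2) has $\bar{\mathbf v}_i^\top\mathbf S_i^{-1}\bar{\mathbf v}_i$, Proposition 3.1 of [12] prints the matrix $\mathbf S_i$, and Proposition 3.5 prints $\mathbf T$. The intermediate calculations in the appendix of [12] agree with (2).

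Take $d=1$, $\mathcal A=\{1\}$, $\bar v=S=2$ and $r=1$, so that the robust optimum is $2-\sqrt2$. At $\xi=0$, the printed utilitarian objective is $5\lambda$ and the printed egalitarian objective is $8-3\lambda$. Both exceed the optimum at $\lambda=1$.

**The set $\Lambda$.** We use the definition $\Lambda=\mathcal A-\mathbb R^d_{\ge0}$ from [12]. That paper also identifies $\Lambda$ with the set of vectors satisfying only the upper bounds on agents, items and pairs. The latter set can be larger.

Take two agents and one item, with all upper bounds equal to one, and require the first agent to receive the item. Then $\mathcal A=\{(1,0)\}$. If $\mathcal V$ is the unit disc centered at $(1,3)$, the robust optimum is $0$. Yet $\boldsymbol\xi=(0,1)$ satisfies all the upper bounds and gives $D=2$ at $\lambda=1/2$. An implementation can represent $\Lambda$ correctly by keeping the constraints $\boldsymbol\xi\preceq\mathbf a$ and $\mathbf a\in\mathcal A$.

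**Recovery and the value at $\boldsymbol\lambda=0$.** The recovery condition is printed in [12] as $\mathbf a\preceq\boldsymbol\xi^*$, although the proof there uses $\mathbf a\succeq\boldsymbol\xi^*$.

Take $d=1$, $\mathcal A=\{1\}$, $\bar v=S=1$ and $r=2$. Then $\mathcal V=[0,3]$ is strictly feasible and the optimum is $0$. For $\lambda>0$,

$$
D=\xi-\frac{\xi^2}{4\lambda}-4\lambda\le-3\lambda<0 .
$$

A maximum therefore exists only once $D$ is defined at $\lambda=0$. The maximizer is then $\xi^*=\lambda^*=0$, and no feasible allocation satisfies $a\le\xi^*$.

**Strict feasibility.** This hypothesis is not automatic, and attainment can fail without it. With $r=0$ in the preceding example, the optimum is $1$, while $D<1$ at every feasible dual point.

**The multiplier update.** The formulas for $\lambda$ in Corollaries 3.3 and 3.7 of [12] omit the square root obtained in Appendix A.3.

## C Limitations

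This paper concerns the exact robust reformulations in [12]. It does not treat that paper's results on conditional value at risk or the convergence of its iterated quadratic programming method. The product $P$ serves only in the proof, and we make no claim about its efficiency as an algorithm.
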